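# When Is Non-coherent Aggregation Private? An Exact Criterion and a Sharp Antenna Threshold for Static Listeners

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $K$ users who send votes to a parameter server (PS) without shared keys, feedback, or phase synchronization. Their gain magnitudes at the PS's main antenna lie in known compact sets of positive numbers. Privacy must hold against a listener that has this antenna, possibly further ones, perfect channel knowledge, and no receiver noise. For listener channels that are static up to the users' phase errors, we determine exactly when the sum can be delivered privately. This is possible if and only if no receive beam cancels some users while leaving all the others with admissible gains. In that case one modulation, decoded by an energy detector, reveals nothing beyond the sum. With exact amplitude control and $N$ further Rayleigh antennas, the criterion holds almost surely for $N<K/2$, and fails with probability tending to one for $N\ge(K+3)/2$. For fixed privacy parameters, the optimal mean squared error of a differentially private count jumps from $O(1)$ to $\Theta(K)$ as $N/K$ crosses $1/2$. With a small amplitude tolerance $\gamma$, the threshold has order $\gamma^{-2}\ln(1+\gamma^2K)$. The general scheme uses bandwidth at least exponential in $K$. Linear bandwidth suffices for modulo-two sums against one antenna. Under exact amplitude control, polynomial bandwidth gives statistical privacy against $\sqrt K/2-2$ further antennas.**

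***Index Terms*—Federated learning over wireless networks, non-coherent over-the-air computation, secure aggregation, differential privacy, phase transitions.**

## I. Introduction

In over-the-air federated learning, each update reaches the parameter server (PS) mixed with all the others. When the users align their signals using channel state information (CSI), this mixing amplifies privacy [2]. Timing errors make phase alignment difficult, which motivates aggregation by energy detection [3].

Seif, Şahin, Poor, and Goldsmith [1] asked whether amplification survives in this setting. In their model the PS decodes non-coherently, but privacy must hold even if it has perfect CSI and other side information. Using a Bussgang approximation, they report a leakage of order $1/\sqrt K$ for voting by frequency-shift keying. This modulation cannot amplify privacy once the receiver noise is removed. The $2^K$ subset sums of the fading coefficients are almost surely distinct, so a PS with CSI then reads every transmitted sign. Additional antennas increase the leakage of analog schemes as well [4].

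The closest work on perfect privacy concerns untrusted relays. Vatedka, Kashyap, and Thangaraj [5] achieve it for two users with equal gains, using lattice distributions built from compactly supported characteristic functions. Vatedka and Kashyap [6] ask what is possible when only the receiver knows the gains. They handle certain rational gain ratios, and show that lattice codes reveal both inputs to a noiseless receiver when the ratio is irrational. Hayashi [7] gives achievable secure rates for channels with a known law. Schemes against external eavesdroppers use a friendly jammer [8] or jointly designed noise [9].

These results leave two questions open: (1) *Against which listeners can non-coherent aggregation be private, if any coding is allowed?* (2) *How much of the protection available to coherent aggregation is lost?*

**Main contributions:** Theorem 1 answers the first question for noiseless linear listeners with static channels. We identify partial sums that every scheme reveals, and construct a modulation for modulo-two sums that reveals no others. It also gives perfect privacy at a positive rate in the setting of [6], for all gains of bounded dynamic range, rational or not.

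Theorem 2 answers the second question for Rayleigh listening antennas and exact amplitude control: losing phase synchronization halves the number of antennas that can be tolerated. Theorem 3 gives the order of the threshold under imperfect amplitude control, and Theorem 4 gives a polynomial-bandwidth scheme for smaller arrays.

## II. Problem Statement & System Model

### A. Wireless channel model

There are $K\ge2$ single-antenna users. In channel use $i\in[n]$, for example an OFDM subcarrier, the main antenna of the PS receives

$$y_i=\sum_{k=1}^K g_{k,i}x_{k,i}+z_i, \tag{1}$$

where the $z_i\sim\mathcal{CN}(0,\sigma^2)$ are independent. Power control guarantees only that $|g_{k,i}|\in\mathcal R_k$, where $\mathcal R_k\subset(0,\infty)$ is a known nonempty compact set. We call all such gain sequences *admissible*. Their phases are arbitrary, so the phase rotations caused by timing errors are included.

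A *listener* knows complex matrices $H_1,\dots,H_n$, each with $K$ columns. Its *view* is $(H_i\mathbf x_i)_{i\le n}$, where $\mathbf x_i=(x_{1,i},\dots,x_{K,i})^T$. The listener may be the PS itself, and any noisy observation is a post-processing of this view. Gains and matrices are fixed independently of the users' inputs and randomness.

The listener is *static* if $H_i=HD_i$, where the diagonal unitary matrices $D_i$ describe the users' phase errors. A *beam* of $H$ is a vector in its row space.

### B. Aggregation and privacy model

In a *scheme*, user $k$ maps its input $a_k$ and private randomness to $n$ symbols of average power at most $P>0$. There are no shared keys and no feedback, and the encoders do not know the realized gains. For votes $a_k\in\{0,1\}$, such as the signs of one gradient coordinate, the *count* is $\sum_k a_k$.

**Definition 1.** *A scheme computes $f$ with error $\eta$ if, for all inputs and all admissible gains, the PS recovers $f(a)$ from $y^n$ with probability at least $1-\eta$. It has leakage $\tau$ to a listener if inputs with the same value of $f$ give views within total variation distance $\tau$. It is perfectly private if $\tau=0$.*

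*A scheme is $(\epsilon,\delta)$-differentially private (DP) [10] if, for all events $\mathcal S$ and all $a,a'$ differing in one user,*

$$\Pr(\mathrm{view}\in\mathcal S\mid a)\le e^\epsilon\Pr(\mathrm{view}\in\mathcal S\mid a')+\delta .$$

Our decoders use only the energies $|y_i|^2$. Our impossibility results also cover decoders that know the gains.

**Definition 2.** *A set $B\subseteq[K]$ is $\rho$-exposed by $H$ if some beam $\xi$ satisfies*

$$\operatorname{dist}(|\xi_k|,\mathcal R_k)\le\rho\quad(k\in B),\qquad |\xi_k|\le\rho\quad(k\notin B).$$

*It is exposed if this holds with $\rho=0$. The matrix $H$ is safe if it exposes no set other than $\emptyset$ and $[K]$.*

The matrices $H$ and $HD_i$ have the same $\rho$-exposed sets. A compact set that misses a subspace is at positive distance from it. Hence, for fixed $H$ and all small $\rho$, the $\rho$-exposed sets are exactly the exposed ones.

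## III. Main Results & Discussions

We first describe the scheme and show that it is optimal against static listeners. We then derive its consequences for differential privacy.

### A. Proposed scheme: modulating the characteristic function

The scheme computes $a_1\oplus\dots\oplus a_K$ for $a_k\in\mathbb F_2^d$. As in [5], it uses compactly supported characteristic functions. The bit is carried by a component that is spread over all admissible gains.

For a complex random variable $X$, we write the characteristic function as $\xi\mapsto\mathbb E e^{\mathrm i\operatorname{Re}(\xi X)}$. Fix $0<\rho\le\min_k\min\mathcal R_k$.

(1) **Signal distributions.** Take a smooth radial function that is positive on the open disc of radius $\rho/2$ and zero elsewhere. Let $\varphi$ be its self-convolution, normalized so that $\varphi(0)=1$. Then $\varphi\ge0$ is positive exactly on $\{|\xi|<\rho\}$. It is the characteristic function of a circularly symmetric Schwartz density $p$.

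Let $\nu_k$ be a circularly symmetric probability measure with support $\mathcal G_k=\{g:|g|\in\mathcal R_k\}$. For a bit $c$, define

$$p_{k,c}(x)=p(x)\Big(1+(-1)^c\int\cos\operatorname{Re}(gx)\,\nu_k(dg)\Big)\ge0 .$$

Its Fourier transform is

$$\varphi(\xi)+(-1)^c\beta_k(\xi),\qquad \beta_k(\xi)=\int\varphi(\xi+g)\,\nu_k(dg). \tag{2}$$

The function $\beta_k\ge0$ is continuous, and is positive exactly where $\operatorname{dist}(|\xi|,\mathcal R_k)<\rho$. In particular $\beta_k(0)=0$, so $p_{k,c}$ is a probability density. Choose $\theta>0$ so that $\theta X$ has power at most $P$ under each of these densities, and set

$$b=e^{-\sigma^2/(4\theta^2)}\prod_{k=1}^K\min_{g\in\mathcal G_k}\beta_k(g)\in(0,1].$$

(2) **Encoding.** Let

$$n=\big\lceil 8b^{-2}\big(d+\ln(1/\eta)\big)\big\rceil. \tag{3}$$

By the Gilbert–Varshamov bound, there is a binary linear code $C:\mathbb F_2^d\to\mathbb F_2^n$ with distance at least $n/4$. User $k$ sends $x_{k,i}=\theta X_{k,i}$, where the $X_{k,i}\sim p_{k,C_i(a_k)}$ are independent.

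(3) **Energy detection.** The PS outputs an $s\in\mathbb F_2^d$ that maximizes

$$\sum_{i=1}^n(-1)^{C_i(s)}J_0(|y_i|/\theta),$$

where $J_0$ is the Bessel function of order zero.

### B. Privacy analysis

**Theorem 1.** *(What a listener learns)*

*(a) The proposed scheme computes $\bigoplus_k a_k$ with error $\eta$. For every listener, the law of the view depends on the inputs only through the sums $\bigoplus_{k\in B}a_k$, where $B$ ranges over the sets that are $\rho$-exposed by some $H_i$.*

*(b) Consider any scheme, and a static listener whose matrix exposes $B$. For any inputs $a'_{B^c}$ of its choice, the listener can generate a sequence with exactly the law of $y^n$ under the inputs $(a_B,a'_{B^c})$ and some admissible gains known to it. It therefore obtains the sum over $B$ as reliably as the PS obtains the total.*

**Remark 1.** *For a static listener and small $\rho$, the two parts match: the scheme reveals precisely the partial sums that every scheme reveals. It depends on the listener only through the margin $\rho$. Users who collude with the listener are handled by deleting their columns from $H$. Part (b) is a physical-layer form of the residual-function attack of [11].*

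**Proof:** (a) Let $s=\bigoplus_k a_k$. The variable $y_i$ is circularly symmetric, and $\varphi$ vanishes on every $\mathcal G_k$. By (2) and the linearity of $C$,

$$\mathbb E J_0(|y_i|/\theta)=\mathbb E e^{\mathrm i\operatorname{Re}(y_i/\theta)}=(-1)^{C_i(s)}e^{-\sigma^2/(4\theta^2)}\prod_k\beta_k(g_{k,i}).$$

Thus the variables $(-1)^{C_i(s)}J_0(|y_i|/\theta)$ are independent, lie in $[-1,1]$, and have means at least $b$. A competitor $s'$ can be chosen only if their sum over $\{i:C_i(s')\ne C_i(s)\}$ is nonpositive. By Hoeffding's inequality, the error is at most $2^de^{-nb^2/8}\le\eta$.

For privacy, evaluate the characteristic function of $H_i\mathbf x_i/\theta$ at a vector $w$, and put $\xi=w^TH_i$. By (2), the value is

$$\sum_{B\subseteq[K]}(-1)^{C_i(\bigoplus_{k\in B}a_k)}\prod_{k\in B}\beta_k(\xi_k)\prod_{k\notin B}\varphi(\xi_k).$$

The term indexed by $B$ vanishes unless $B$ is $\rho$-exposed by $H_i$. Given the inputs, the channel uses are independent, which proves the claim.

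(b) Let $\xi=w^TH$ expose $B$. Then

$$w^TH_i\mathbf x_i=\sum_{k\in B}\xi_k(D_i)_{kk}\,x_{k,i},$$

and these coefficients are admissible gains. The listener runs the encoders of the users outside $B$ on $a'_{B^c}$. It adds their signals with arbitrary admissible gains, and adds fresh noise. Since the users' randomness is independent, the result has the law (1). ∎

**Corollary 1.** *(Exact criterion) For a static listener with matrix $H$, the following are equivalent.*

*(i) $H$ is safe.*

*(ii) For every $L\ge1$ and $\eta>0$, a perfectly private energy-detection scheme computes the integer sum of inputs in $\{0,\dots,L\}$ with error $\eta$.*

*(iii) Some scheme computes the count with error $\eta$ and leakage $\tau$, where $2\eta+\tau<1$.*

*If $H$ is safe, then for all $\epsilon,\delta>0$ an $(\epsilon,\delta)$-DP energy-detection scheme estimates the count with mean squared error (MSE) at most $2/\epsilon^2$.*

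**Proof:** (i)⇒(ii). We use random slots, as in [12]. User $k$ adds $a_k$ independent, uniformly chosen standard basis vectors of $\mathbb F_2^d$, and submits the result to the proposed scheme with small $\rho$. The total is a sum of $\sum_k a_k$ independent basis vectors, so its law depends only on $\sum_k a_k$. Its Hamming weight equals $\sum_k a_k$ except with probability $(KL)^2/(2d)$. Take $d$ large and apply Theorem 1(a).

(ii)⇒(iii) is immediate.

(iii)⇒(i). Suppose $B$ is exposed, with $j\in B$ and $k\notin B$. The input in which only user $j$ votes one has the same count as the input in which only user $k$ does. By Theorem 1(b), the listener identifies each of them with error at most $\eta$. Hence $\tau\ge1-2\eta$.

For the last claim we use distributed discrete Laplace noise [13]. Each user adds to its vote the difference of two independent negative binomial variables with shape $1/K$ and parameter $e^{-\epsilon}$. The noisy total is $\epsilon$-DP and has variance $2e^{-\epsilon}/(1-e^{-\epsilon})^2<2/\epsilon^2$.

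Clip each user's noise to $[-L',L']$, with $L'$ so large that any clipping occurs with probability at most $\delta/(1+e^\epsilon)$. The total is now $(\epsilon,\delta)$-DP and unbiased, and its variance has not increased. Shift each noisy vote by $L'$ and apply (ii), restricting the output to the possible range. The view is a post-processing of the total. For small $\eta$, the MSE stays below $2/\epsilon^2$. ∎

The listener considered in [1] has the main antenna only. In this case the users can transmit in pairs, which saves bandwidth.

**Corollary 2.** *(One antenna) Let $\mathcal R_k=[1/\kappa,\kappa]$ and $H_i=(g_{1,i},\dots,g_{K,i})$. An energy-detection scheme computes the sum over $\mathbb F_2^d$ with error $\eta$ in $O(K(d+\ln(K/\eta)))$ channel uses, and is perfectly private for every admissible gain sequence. The constant depends only on $\kappa$ and $P/\sigma^2$.*

**Proof:** First let $K=2$ and $\rho=1/(4\kappa^3)$. If one coordinate of a beam has modulus at most $\rho$, the other has modulus at most $\kappa^2\rho<1/\kappa-\rho$. So no singleton is $\rho$-exposed, and Theorem 1(a) applies.

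For general $K$, user $k$ splits its input uniformly at random as $a_k=a_k^-\oplus a_k^+$, except that $a_1^-=a_K^+=0$. Users $k$ and $k+1$ deliver $a_k^+\oplus a_{k+1}^-$ with error $\eta/K$ while the others are silent. These $K-1$ values are uniform subject to having the correct total. ∎

**Remark 2.** *Under this modulation, perfect CSI tells the PS nothing beyond the aggregate. Two real channel uses with the same gains form one complex use, so Corollary 2 also covers the irrational gain ratios for which lattice codes fail [6].*

## IV. Antenna Thresholds

We now give the listener $N$ further antennas with slow Rayleigh fading:

$$H=\begin{pmatrix}g^T\\ G\end{pmatrix},\qquad G\in\mathbb C^{N\times K}\text{ with i.i.d. }\mathcal{CN}(0,1)\text{ entries}. \tag{4}$$

Here $g$ is a fixed admissible gain vector, and $G_k$ denotes column $k$ of $G$. After rotating columns, we may assume that every $g_k>0$. "With high probability" refers to the draw of $G$ as $K\to\infty$.

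### A. Exact amplitude control

**Theorem 2.** *(The threshold is $K/2$) Let $\mathcal R_k=\{1\}$ for all $k$, and consider the static listener (4).*

*(a) If $N<K/2$, then $H$ is almost surely safe.*

*(b) If $N\ge(K+3)/2$, then for each fixed $k$ the set $[K]\setminus\{k\}$ is exposed with high probability. Every scheme that reliably computes the count then reveals $a_k$.*

*(c) Fix $c\in(0,1/2]$ and let $N\ge(1/2+c)K$. With high probability, every $(\epsilon,\delta)$-DP scheme for the count has worst-case MSE at least*

$$\Big(\frac{1-\delta}{16(1+e^\epsilon)}-o(1)\Big)cK .$$

**Remark 3.** *In (a), the users need not know $G$. As $\rho\downarrow0$, the probability that a proper nonempty set is $\rho$-exposed tends to zero. Thus Corollary 1 gives the accuracy of a trusted curator, outside an arbitrarily unlikely set of channels. In (c), for fixed $\epsilon>0$ and $\delta<1$, the MSE has the order $K$ that randomized response attains without any superposition.*

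**Remark 4.** *Coherent aggregation tolerates $N\le K-2$. If $g_{k,i}=1$ and $D_i=I$, take $\nu_k$ uniform on $\{\pm1\}$ and decode with $\cos\operatorname{Re}(y_i/\theta)$. Only beams near $\{0,\pm1\}^K$ then matter. For $N\le K-2$, the only beams in this finite set are almost surely $0$ and $\pm\mathbf 1$.*

Parts (b) and (c) rest on the following lemma. A similar transition, at two phase variables per complex constraint, was observed numerically for reconfigurable surfaces in [14].

**Lemma 1.** *A uniformly random subspace of $\mathbb C^r$ with codimension $m\le r/2-1$ contains a vector whose coordinates all have modulus one, with probability tending to one as $r\to\infty$.*

**Proof:** By monotonicity we may take $m=\lfloor r/2\rfloor-1$. Write the subspace as $\ker U$, where $U$ consists of $m$ rows of a Haar unitary matrix. Let $u,u'$ be independent and uniform on the torus $\{u:|u_j|=r^{-1/2}\text{ for all }j\}$, and put $\omega=|u^*u'|^2$.

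*Step 1: a second moment.* We use the densities of truncated Haar matrices [15, §3.8]. For fixed orthonormal $v,v'$, the vector $x=Uv$ has density $c_1(1-\|x\|^2)^{r-m-1}$ on the unit ball. The matrix $X=(Uv,Uv')$ has density $c_2\det(I-X^*X)^{r-m-2}\le c_2$ on $\{X^*X\preceq I\}$. The constants are

$$c_1=\frac{(r-1)!}{\pi^m(r-m-1)!},\qquad c_2=c_1\frac{(r-2)!}{\pi^m(r-m-2)!}.$$

Write $u'=(u^*u')u+\sqrt{1-\omega}\,v'$ with $v'\perp u$. It follows that, for fixed $u,u'$, the pair $(Uu,Uu')$ has density at most $c_2(1-\omega)^{-m}$.

Let $Z_t=\Pr(\|Uu\|\le t\mid U)$, and let $V_t$ be the volume of a ball of radius $t$ in $\mathbb C^m$. As $t\downarrow0$,

$$\mathbb EZ_t\sim c_1V_t,\qquad \mathbb EZ_t^2\le c_2V_t^2\,\mathbb E(1-\omega)^{-m}.$$

The events $\{Z_t>0\}$ decrease as $t\downarrow0$. By compactness, $\ker U$ meets the torus on their intersection. Since $\Pr(Z_t>0)\ge(\mathbb EZ_t)^2/\mathbb EZ_t^2$, we obtain

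$$\Pr(\ker U\text{ meets the torus})\ge\frac{(r-1)/(r-m-1)}{\mathbb E(1-\omega)^{-m}}. \tag{5}$$

The numerator tends to $2$. It remains to show that the denominator does too.

*Step 2: the tail of $\omega$.* The variable $r\sqrt\omega$ is distributed as $|S|$, where $S$ is a sum of $r$ independent uniform points of the unit circle. With $I_0$ the modified Bessel function,

$$\mathbb EI_0(\lambda|S|)=\mathbb Ee^{\lambda\operatorname{Re}S}=I_0(\lambda)^r .$$

Put $A=I_0'/I_0$. Bessel's equation gives $A'=1-A/\lambda-A^2$, and $A'\ge0$ because $\ln I_0$ is convex. This yields the classical bound [16]

$$A(\lambda)\le s(\lambda):=\frac{2\lambda}{1+\sqrt{1+4\lambda^2}},$$

where $s(\cdot)$ is the inverse of $s\mapsto s/(1-s^2)$. The power series of $I_0$ also gives $A(\lambda)\le\lambda/2$, whereas $s(\lambda)\ge0.6\lambda$ for $\lambda\le1$.

Fix $s\in(0,1)$ and take $\lambda=s/(1-s^2)\ge s$. Then

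$$\ln I_0(\lambda)\le\int_0^\lambda s(t)\,dt-\int_0^s\frac t{10}\,dt=\lambda s+\tfrac12\ln(1-s^2)-\frac{s^2}{20}.$$

Markov's inequality gives $\Pr(\omega\ge s^2)\le I_0(\lambda)^r/I_0(\lambda rs)$. Moreover $I_0(t)\ge e^t/(C\sqrt{1+t})$ for an absolute constant $C$. Substituting $x=rs^2$,

$$\Pr(r\omega\ge x)\le C\sqrt{1+x}\;e^{-x/20}\,(1-x/r)^{(r-1)/2}. \tag{6}$$

*Step 3: the limit.* We have

$$\mathbb E(1-\omega)^{-m}=1+\int_0^r\frac mr(1-x/r)^{-m-1}\Pr(r\omega\ge x)\,dx .$$

By (6) and $m+1\le r/2$, the integrand is at most $C\sqrt{1+x}\,e^{-x/20}(1-x/r)^{-1/2}$. So the range $x>r/2$ contributes $o(1)$, and dominated convergence applies to the rest. By the central limit theorem, $\Pr(r\omega\ge x)\to e^{-x}$. The limit is therefore $1+\int_0^\infty\frac12e^{x/2}e^{-x}\,dx=2$. ∎

**Proof of Theorem 2:** Here $g=\mathbf 1$.

(a) The case $N=0$ is clear. Suppose $\xi$ exposes a proper nonempty set $B$. After a global phase rotation, a prescribed coordinate of $\xi$ in $B$ equals one. For some $t\in\mathbb C$, the nonzero vector $\xi-t\mathbf 1$ lies in the row space of $G$. Such vectors are smoothly parametrized by $|B|+1\le K$ real variables.

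The $N$-dimensional subspaces containing a given nonzero vector form a manifold of real dimension $2(N-1)(K-N)$. The offending row spaces are therefore a smooth image of a manifold of dimension at most $K+2(N-1)(K-N)$. For $N<K/2$, this is less than the dimension $2N(K-N)$ of the Grassmannian, so they form a null set.

(b) If $N\ge K$, every set is exposed. Otherwise fix $J\subseteq[K]$ with $|J|\le N$, and condition on the columns indexed by $J$. The vectors $w$ that annihilate these columns form a space of dimension $N-|J|$. On $J^c$, the corresponding beams $w^TG$ form a uniformly random subspace of $\mathbb C^{K-|J|}$ with codimension $K-N$. By Lemma 1, $J^c$ is exposed with probability $1-o(1)$, uniformly over $J$ with

$$|J|\le K/2,\qquad N\ge(K+|J|+2)/2. \tag{7}$$

Taking $J=\{k\}$ and applying Theorem 1(b) proves (b).

(c) We use a reconstruction attack in the style of [17]. Let $j=\lfloor cK\rfloor$. For large $K$, every $J\subseteq[j]$ satisfies (7). By Markov's inequality, with high probability $J^c$ is exposed for all but an $o(1)$ fraction of these $J$.

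Suppose a scheme has worst-case MSE $E$. Let $a_1,\dots,a_j$ be independent uniform bits, and let the other votes be zero. For $T\subseteq[j]$, put $s(T)=\sum_{k\in T}a_k$ and $J=[j]\setminus T$. If $J^c$ is exposed, Theorem 1(b) with zero inputs on $J$ gives the listener an estimate $\hat s(T)$ with MSE at most $E$. Otherwise it uses $\hat s(T)=|T|/2$, with MSE at most $j/4$.

Let $\chi_k(T)=1$ if $k\in T$, and $-1$ otherwise. For uniform $T$, we have $a_k=2\mathbb E_T[\chi_k(T)s(T)]$. Define $\hat a_k$ in the same way from $\hat s$. Bessel's inequality gives

$$\sum_{k\le j}\mathbb E(\hat a_k-a_k)^2\le4E+o(j).$$

Under $(\epsilon,\delta)$-DP, any guess of $a_k$ is wrong with probability at least $(1-\delta)/(1+e^\epsilon)$. Rounding $\hat a_k$ shows that each term on the left is at least a quarter of this number. The bound follows. ∎

### B. Imperfect amplitude control

**Theorem 3.** *(The value of power control) There are absolute constants $c,C,\gamma_0>0$ with the following property. Let $\mathcal R_k=[1-\gamma,1+\gamma]$, where $0<\gamma\le\gamma_0$ may depend on $K$, and put*

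$$N^*=\gamma^{-2}\ln(1+\gamma^2K).$$

*(a) If $N\le cN^*$, the matrix (4) is safe with high probability.*

*(b) If $N\ge CN^*$ and $\big||g_k|-1\big|\le\gamma/2$ for all $k$, then with high probability every set $[K]\setminus\{k\}$ is exposed.*

**Remark 5.** *A fixed tolerance withstands order $\ln K$ antennas, and withstanding order $K$ antennas requires $\gamma=O(1/\sqrt K)$. The expression for $N^*$ is familiar from the widths of the $\ell_1$ ball [18].*

**Proof:** Put $x=\gamma^2K$. The quantity $N^*$ decreases in $\gamma$, so $N^*\ge\frac12\gamma_0^{-2}\ln K$ for large $K$. Also $\mathbb Ee^{\|G_k\|^2/2}=2^N$, so with high probability

$$\max_k\|G_k\|^2\le2N+4\ln K. \tag{8}$$

(a) Assume $N\ge1$ and $\gamma_0\le1/20$. Since $\ln(1+x)\le x/\sqrt{1+x}$, we have $K/N\ge\sqrt{1+x}/c$. For small $c$, the number $s=\frac12\sqrt{\ln(K/N)}$ is at least $10$. With high probability, the following hold for all $w\in\mathbb C^N$.

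- Some $k$ has $\operatorname{Re}(w^TG_k)\ge s\|w\|$. Each such half-space has probability at least $\varepsilon=\sqrt{N/K}$, and half-spaces have VC dimension $D=2N+1$. By [19], $K$ independent samples miss some half-space of probability at least $\varepsilon$ with probability at most $2(2eK/D)^D2^{-\varepsilon K/2}$. This is $o(1)$ for small $c$.
- At least $K/2$ indices have $|w^TG_k|\le5\|w\|$, because $\|G\|_{\rm op}\le3\sqrt K$.

In addition, any $N+1$ columns of $H$ are almost surely independent. So a nonzero beam has at most $N<K/2$ zero coordinates.

Suppose $\xi=tg^T+w^TG$ exposes a proper nonempty set. We may take $t\ge0$. The facts above give

$$t(1-\gamma)+s\|w\|\le1+\gamma,\qquad t(1+\gamma)+5\|w\|\ge1-\gamma .$$

The first inequality gives $t\le2$. Subtracting the two gives $(s-5)\|w\|\le6\gamma$, so $\|w\|\le12\gamma/s$. The second now gives $t(1+\gamma)\ge1-7\gamma$, so $tg_k\ge1/2$ for all $k$.

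Some $\xi_k$ vanishes, which requires $\|w\|\|G_k\|\ge1/2$. By (8),

$$2N+4\ln K\ge\frac{s^2}{576\gamma^2}\ge\frac{N^*}{4608}.$$

This is false when $c$ and $\gamma_0$ are small.

(b) We may assume $N<K$. If $x\le1$, then $N^*\ge K\ln2$, so for large $C$ we must have $x>1$. Put $\ell=\lceil256/\gamma^2\rceil$. For large $C$, we have $\ell\le N/2$, and (8) gives $\|G_k\|^2\le4N$.

The squared distance from a column to the span of $\ell$ other fixed columns is a gamma variable with shape at least $N/2$. It is at most $N/4$ with probability at most $e^{-N/11}$. There are at most $K(eK/\ell)^\ell\le e^{258N^*}$ choices of columns. For large $C$, all these squared distances therefore exceed $N/4$ with high probability.

Suppose $G_k=\sum_{l\ne k}c_lG_l$ with $\|c\|_1\le4/\gamma$. Following Maurey [20], draw $\ell$ independent vectors, each equal to $\|c\|_1(c_l/|c_l|)G_l$ with probability $|c_l|/\|c\|_1$. Their average has mean squared distance at most $4N\|c\|_1^2/\ell\le N/4$ from $G_k$, a contradiction.

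Hence every $v\in\ker G$ satisfies $|v_k|\le\frac\gamma4\sum_{l\ne k}|v_l|$. By the Hahn–Banach theorem, some vector $\zeta$ annihilates $\ker G$ and has $\zeta_k=-1$ and $|\zeta_l|\le\gamma/4$ for $l\ne k$. This vector is a beam of $G$. Then $g+g_k\zeta$ is a beam of $H$ that exposes $[K]\setminus\{k\}$. ∎

### C. Polynomial bandwidth

The rate in (3) is positive, but $b$ decays at least exponentially in $K$. For smaller arrays this cost can be avoided. We apply the lattice distributions of [5] to the transmit powers and use energy aggregation as in [3].

**Theorem 4.** *(An efficient regime) Let $\mathcal R_k=\{1\}$ and $N\le\sqrt K/2-2$, and fix $P/\sigma^2$. For every $\eta\in(0,1/2)$, an energy-detection scheme computes the count with error $\eta$ in $(K/\eta)^{O(1)}$ channel uses. The scheme does not depend on $G$, and with high probability it has leakage $\eta$ to the static listener (4).*

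**Proof:** *Scheme.* Let $p_0$ be a fixed even Schwartz density on $\mathbb R$ whose characteristic function $\phi$ is supported in $[-1,1]$. Put

$$q=K+1,\qquad \mu=c\sqrt{\eta/K},\qquad R=q/\mu,\qquad \varepsilon=R^{-C},\qquad \alpha=\varepsilon/q,$$

where $c$ is a small constant and $C$ a large one.

User $k$ draws an integer $t_k\in a_k+q\mathbb Z$ with probability $q\alpha p_0(\alpha t_k)$. It forms $u_k=t_k+\mu e_k$, with an independent $e_k\sim p_0$. By Poisson summation, these probabilities sum to one, and

$$\mathbb Ee^{\mathrm i\xi u_k}=\phi(\mu\xi)\sum_{j\in\mathbb Z}e^{2\pi\mathrm ija_k/q}\,\phi\Big(\frac{\xi-2\pi j/q}{\alpha}\Big). \tag{9}$$

In particular, $\mathbb Eu_k^2=O(\alpha^{-2})$. Choose $\Lambda=O(\alpha^{-1}\sqrt{K/\eta})$ so that all $|u_k|\le\Lambda$ except with probability $\eta/3$. The user sends $n$ independent $\mathcal{CN}(0,P_k)$ symbols, where $P_k=\frac P2(1+u_k/\Lambda)$, clipped to $[0,P]$.

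*Error.* Given the powers, the $y_i$ are i.i.d. $\mathcal{CN}(0,\sigma^2+\sum_kP_k)$. Suppose no clipping occurs. By Chebyshev's inequality, for a suitable $n=O(\Lambda^2(K+\sigma^2/P)^2/\eta)$, their average energy determines $\sum_ku_k$ to within $1/4$, except with probability $\eta/3$. Also $|\mu\sum_ke_k|<1/4$ except with probability $\eta/3$. Rounding and reducing modulo $q$ gives the count.

*Leakage.* Let $h_k$ be column $k$ of $H$. Given the powers, the view consists of i.i.d. $\mathcal{CN}(0,\sum_kP_kh_kh_k^*)$ vectors. Unless clipping occurs, it is thus a fixed randomized function of $\Sigma=\sum_ku_kh_kh_k^*$. It suffices to show that the law of $\Sigma$ depends only on the count.

The characteristic function of $\Sigma$ at a Hermitian matrix $Q$ is the product of the expressions (9) at $\xi_k=h_k^*Qh_k$. It vanishes unless each $q\xi_k/(2\pi)$ is within $\varepsilon$ of an integer $j_k$ with $|j_k|\le R$. It then depends on the votes only through $\sum_kj_ka_k$ modulo $q$. We show that, with high probability, the $j_k$ are all equal for every such $Q$.

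As functions of $G_k$, the forms $h_k^*Qh_k$ make up a real space of polynomials of degree at most two. This space contains the constants and has dimension $D=(N+1)^2\le K/4-1$. Apply Markov's inequality to the sum of squares of an orthonormal basis of its mean-zero part. With probability at least $1-K^{-2}$, every mean-zero member $F_0$ satisfies

$$|F_0(G_k)|\le K^2\|F_0\|_{L^2}\quad\text{for all }k. \tag{10}$$

Suppose $|F(G_k)-j_k|\le\varepsilon$ for all $k$, where $F$ lies in this space and the $j_k$ are not all equal. Write $F=\mathbb EF+\lambda F_0$ with $\lambda>0$ and $\|F_0\|_{L^2}=1$. By (10), $2\lambda K^2\ge1/2$. Dividing by $\lambda$ gives

$$|F_0(G_k)-vj_k-v'|\le4K^2\varepsilon,\qquad 0\le v\le4K^2,\quad |v'|\le6K^2R .$$

Replace $(F_0,v,v')$ by a point of an $\varepsilon$-net, keeping $\|F_0\|_{L^2}=1$. The net has at most $(R^{O(1)}/\varepsilon)^{D+1}$ points. By (10), the bound $4K^2\varepsilon$ grows to at most $7R^2\varepsilon$.

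By the Carbery–Wright inequality [21], a Gaussian polynomial of degree at most two and variance one falls in an interval of length $t$ with probability $O(\sqrt t)$. The columns of $G$ are independent. A union bound over the net and the at most $(2R+1)^K$ integer vectors gives probability at most

$$R^{O(K)}\varepsilon^{K/2-D-1}\le R^{O(K)}\varepsilon^{K/4}\le2^{-K}$$

for large $C$. ∎

## V. Conclusion & Future Work

Against a static noiseless listener, non-coherent aggregation to one antenna can be private exactly when no beam imitates an admissible channel with some users removed. When this condition holds, an energy detector supports perfect privacy and the accuracy of central differential privacy. Under exact amplitude control, the condition holds up to $K/2$ Rayleigh listening antennas, half the number tolerated with phase alignment.

Three questions remain open. We do not know whether polynomial bandwidth is possible when the number of antennas lies between $\sqrt K$ and $K/2$. The thresholds have not been proved for listening channels that are redrawn at every use. Finally, the impossibility results assume a noiseless listener, and it remains to determine how far a guaranteed noise floor moves the thresholds.
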